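# Flocking with a Moving Leader for Lagrange Networks of Any Shape under Message Latency: A Polylogarithmic Speed Penalty Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a leader may move when a large flock of uncertain Lagrange agents must follow it and information advances by one hop per round of length $\tau$. The agents have synchronized clocks, know bounds on their parameters, and exchange short messages. Initially they are uniformly separated and are connected by links that fall short of the communication radius by a margin $\eta$. The shape of the flock is otherwise arbitrary. For flocks of at most $N$ agents, we give a randomized protocol that tolerates every leader motion of speed at most $c\eta/(\tau\ln^5N)$, where $c$ depends only on the dimension. With probability at least $1-N^{-10}$, it keeps every link and a uniform clearance between all pairs for all time. The feedback gains and the input bound do not depend on $N$. Velocities match asymptotically if the leader's acceleration tends to zero. For safety over $T$ rounds, $N$ can be replaced by a polynomial in $T$, however many agents there are. The core result is that, on any graph that gains edges, the relative displacement along each edge since its creation can be kept polylogarithmic. When an adversary chooses the edges, logarithmic growth is unavoidable. The results are scaling laws, and their constants are far from practical.

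## 1 Introduction

A flock should stay together, avoid collisions and align its velocities by local interaction [2]. Potential functions and velocity consensus achieve this for integrator agents [3,4], including when a maneuvering leader is visible to only some of them [5].

Ghapani, Mei, Ren and Song [1] treat Lagrange agents with unknown parameters on a proximity graph. Their aim is a design that needs only one-hop information and no global quantity. Their fixed-gain condition involves the size and the spectrum of the network, and on a chain of $n$ followers it asks for a gain of order $n^{3/2}$. Gain adaptation removes the need to know this number, but gives no size-independent bound on gains or inputs. The analysis also lets every agent react instantly to its neighbors. This leaves open how large a flock can follow a leader when thrust and reaction time are fixed.

McLurkin [6] observed that the ratio of robot speed to message speed limits multi-robot algorithms, and measured the effect experimentally. Connectivity under bounded inputs is studied in [7], and alignment under a finite signal speed in [8]. The literature on string stability and scalable consensus, such as [9,10], studies errors between neighbors in a fixed graph.

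A fixed graph misses the main difficulty here. Two agents may be close in space and far apart in the graph. They hear about a maneuver at very different times, so they run into each other. A link then appears, and their relative motion must stop at once. This correction must spread without breaking older links, while it may itself cause further encounters. The errors left by successive encounters can add up.

The closest theory is gradient clock synchronization [11]. In networks of diameter $D$ with changing links, Kuhn, Lenzen, Locher and Oshman [12] obtain logarithmic skew on a new edge after a stabilization time of order $D$, and show that this wait is necessary. Vehicles on a collision course cannot wait. On the other hand, they only need to hold their relative position, and need not return it to a prescribed value. We show that this can be done from the moment a link appears.

The contributions are as follows.

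1) On any growing graph with at most $N$ vertices, the followers can track a leader that takes unit steps so that, with high probability, every edge drifts by $O(\ln^5N)$ over its whole life (Theorem 3.2). For adversarial edge insertions, a drift of order $\ln N$ is unavoidable (Theorem 3.10).

2) Consequently, a Lagrange flock with initial separation and link margins can safely follow any leader of speed at most $c\eta/(\tau\ln^5N)$, with high probability and with inputs bounded independently of $N$ (Theorem 3.6). No protocol can keep a link at speeds above $R/\tau$, where $R$ is the communication radius. For a fixed ratio $\eta/R$, the speed is thus optimal up to a polylogarithmic factor. We know of no earlier guarantee under latency that covers all shapes and all pairs and loses less than a power of $N$.

3) For safety over a mission of prescribed length, the admissible speed is independent of the number of agents (Corollary 3.7).

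Unlike [1], we use messages, a common clock and known parameter bounds. Exact velocity matching is obtained only when the leader's acceleration vanishes asymptotically.

Several ingredients are borrowed. Creating links with a margin follows [4]. The operator in Section 3.1 is in the spirit of Lipschitz truncation [13]. Sampling balls by random priorities, with telescoping logarithms of volumes, comes from [14,15], and computing such samples with few updates comes from [16]. Making the smaller group yield is the union-by-size principle. The lower bound uses the interval refinement idea of [11], and the inner control loop is that of Slotine and Li [17].

*Notations:* $\|\cdot\|$ is the Euclidean norm, $u_+=\max\{u,0\}$, and $\mathbf 1[\cdot]$ is an indicator. For a sequence $x$, put $\delta x(k)=x(k+1)-x(k)$. The point of $[w-\rho,w+\rho]$ nearest to $u$ is denoted by $\operatorname{clip}(u;w,\rho)$.

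## 2 Background

### 2.1 Lagrange Dynamics

The leader is agent $0$, with position $q_0\in\mathbb R^p$. The followers obey
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i,\qquad i=1,\dots,n. \tag{1}$$
All model functions are locally Lipschitz, and $M_i$ is symmetric and continuously differentiable. The following properties hold with known positive constants.

- **(P1)** $\underline m I\le M_i\le\bar m I$.
- **(P2)** $\dot M_i-2C_i$ is skew symmetric.
- **(P3)** $M_i(q)x+C_i(q,v)y+g_i(q)=Y_i(q,v,x,y)\theta_i$. Here $\theta_i$ is unknown with $\|\theta_i\|\le\bar\theta$, and $Y_i$ is known with $\|Y_i\|\le\bar y\,(1+\|x\|+(1+\|v\|)\|y\|)$.

### 2.2 Graphs and Communication

Graphs are undirected and have vertex set $\{0,\dots,n\}$. The hop distance in $G$ is $d_G$, possibly infinite, and $B_G(i,r)$ is the closed ball. A function on the vertices is *$L$-Lipschitz on $G$* if it differs by at most $L$ across every edge.

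*Instant $k$* is the time $k\tau$, and *round $k$* is the interval $[k\tau,(k+1)\tau]$. Each agent continuously measures its own position and velocity, in a frame whose orientation is common to all. Two agents become *linked* at the first instant at which their distance is at most $R-\eta$, and both notice this. Let $G(k)$ contain all links created up to instant $k$. Then $G(k)\subseteq G(k+1)$.

In each round every agent, including the leader, may broadcast a message. It arrives at the end of the round at each linked agent that has stayed within distance $R$. The receiver knows on which link it came. No other information about other agents is available.

**Assumption 2.1.** We have $0<\eta<r_0$ and $r_0+2\eta\le R$. Initially all pairwise distances are at least $r_0$, and every follower has speed at most a known constant $\bar v$.

Any collision-free configuration with a connected proximity graph, as in [1], satisfies this assumption and has $G(0)$ connected, for suitable $r_0,\eta,\bar v$.

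**Lemma 2.2** ([18, Theorem 1.1]). *Let $Z$ be a sum of $\ell$ independent random variables with values in $[0,1]$. Then $\Pr[Z>u]\le2^{-u}$ for $u\ge6\mathbb EZ$, and $\Pr[Z>\mathbb EZ+\varepsilon\ell]\le e^{-2\varepsilon^2\ell}$.*

## 3 Main Results

Fix a design size $N\ge3$ and put $\beta=1+\ln N$. Let $b$ be the least power of two with $b\ge2^{14}\beta$. Put $\ell_j=b^j$, and let $K\ge1$ be minimal with $\ell_K\ge N$. Then $K\le\beta$, and
$$W:=600K\beta^2b^2=O(\ln^5N).$$

### 3.1 Repairing a velocity plan after links appear

Suppose that planned velocities $h_i$ vary slowly along an old graph but jump across new edges. The following operator removes the jumps. It leaves $h_i$ exactly unchanged unless newcomers make up a fixed fraction of the samples around $i$ at some scale.

Let $\ell=2^m$. For $0\le a\le m$ and $0\le\nu<\ell$, define radii $r_{a,\nu}<2^a$ by
$$r_{0,\nu}=0,\qquad r_{a,\nu}=2^{a-1}+(\nu\bmod2^{a-1})\quad(a\ge1).$$
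A *sample table* on $G$ is a choice of vertices $\kappa(i,a,\nu)\in B_G(i,r_{a,\nu})$ with $\kappa(0,a,\nu)=0$. Put $\rho_a=128\cdot2^a/\ell$ and $w_{m+1}(i)=0$. For $a=m,\dots,0$, define
$$w_a(i)=\frac1\ell\sum_\nu\operatorname{clip}\big(h_{\kappa(i,a,\nu)};w_{a+1}(i),\rho_a\big),\qquad (Sh)_i=w_0(i). \tag{2}$$
For vertices $i,i'$ and a subgraph $H\subseteq G$, put
$$X(i,i')=\frac1\ell\sum_\nu\sum_{a=0}^m2^a\,\mathbf 1[\kappa(i,a,\nu)\ne\kappa(i',a,\nu)],$$
$$\pi_a(i)=\frac1\ell\sum_\nu\mathbf 1[\kappa(i,a,\nu)\notin B_H(i,r_{a,\nu})].$$

**Lemma 3.1.** *Suppose that $|h_i|\le10$ for all $i$.*

*(a) $|(Sh)_i|\le10$ for all $i$, and $(Sh)_0=h_0$.*

*(b) $|(Sh)_i-(Sh)_{i'}|\le256X(i,i')/\ell$.*

*(c) If $h$ is $(15/\ell)$-Lipschitz on $H$ and $\pi_a(i)\le1/12$ for all $a$, then $(Sh)_i=h_i$.*

*Proof:* The number $\operatorname{clip}(u;w,\rho)$ lies between $u$ and $w$, which gives the bound in (a). All samples of vertex $0$ equal $0$ and $\rho_m=128$, so $w_a(0)=h_0$ for all $a\le m$.

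For (b), use
$$|\operatorname{clip}(u;w,\rho)-\operatorname{clip}(u';w',\rho)|\le|w-w'|+2\rho\,\mathbf 1[u\ne u'].$$
Average over $\nu$ and iterate over $a$.

For (c), we show by downward induction that $|w_{a+1}(i)-h_i|\le\rho_a/2$. This holds for $a=m$. Assume it for some $a$. A sample in $B_H(i,r_{a,\nu})$ has a value within $15\cdot2^a/\ell\le\rho_a/8$ of $h_i$, so it is not clipped. Every other term in (2) lies within $3\rho_a/2$ of $h_i$. Hence, for $a\ge1$,
$$|w_a(i)-h_i|\le\frac{\rho_a}8+\frac1{12}\cdot\frac{3\rho_a}2=\frac{\rho_{a-1}}2.$$
At $a=0$ every sample is $i$ itself and is not clipped. Thus $w_0(i)=h_i$. ∎

### 3.2 Following the leader on a growing graph

In this subsection we set geometry aside. Let $G(0)\subseteq G(1)\subseteq\cdots$ be any graphs, not necessarily connected, whose edges always carry messages. The leader has a scalar position $x(k)$ with $x(0)=0$ and $|\delta x(k)|\le1$. Both $G(k)$ and $x(k)$ may depend on everything that has happened before, but not on future random draws. For $k<0$, put $G(k)=G(0)$ and $x(k)=0$.

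By instant $k$, follower $i$ must choose a step $f_i(k)$. Put $y_i(k)=\sum_{u=0}^{k-1}f_i(u)$ and $y_0=x$. The *drift* is the supremum of
$$\big|(y_i-y_{i'})(k')-(y_i-y_{i'})(k)\big|$$
over all $0\le k\le k'$ and all edges $\{i,i'\}$ of $G(k)$.

**The plans.** The protocol has levels $j=K,\dots,1$. Higher levels use older information and produce plans that vary more slowly along the graph.

A *$j$-window* is a block of rounds $w\ell_j\le k<(w+1)\ell_j$, with $w$ an integer. On this block put $\sigma_j(k)=(w-4)\ell_j$. Define
$$G_j(k)=G(\sigma_j(k)),\qquad H_j(k)=G(\sigma_{j+1}(k)-\ell_{j+1})\quad(j<K).$$
Since $k-5\ell_j<\sigma_j(k)\le k-4\ell_j$, we have
$$G(k-6\ell_{j+1})\subseteq H_j(k)\subseteq G_{j+1}(k)\subseteq G_j(k)\subseteq G(k). \tag{3}$$

Let $x_j$ interpolate the values $x_j(w\ell_j)=x((w-5)\ell_j)$ linearly. Then $|\delta x_j|\le1$ and $|x_j-x|\le5\ell_j$. For $j<K$, the difference $\Delta_j=x_j-x_{j+1}$ is affine on $j$-windows and satisfies
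$$|\Delta_j|\le6\ell_{j+1},\qquad|\delta\Delta_j|\le2. \tag{4}$$

Only agents near the leader will carry out the motion $\Delta_j$. Let $\chi^j_i$ interpolate linearly the values
$$\chi^j_i(w\ell_{j+1})=\Big(1-\frac{d_{G((w-5)\ell_{j+1})}(i,0)}{\ell_j}\Big)_+ .$$
Let $z^j_i$ interpolate linearly the values of $\chi_i^j\Delta_j$ at the multiples of $\ell_j$.

At the top level, put $f^K_i(k)=\delta x_K(k)$ if $i$ is connected to $0$ in $G_K(k)$, and $f^K_i(k)=0$ otherwise. For $j<K$, put
$$h^j_i(k)=\operatorname{clip}\big(f^{j+1}_i(k)+\delta z^j_i(k);0,10\big),\qquad f^j(k)=Sh^j(k). \tag{5}$$
Here $S$ uses $\ell=\ell_j$ and one sample table on $G_j(k)$ per window. The plans $h^j$ and $f^j$ are constant on $j$-windows. Follower $i$ takes the steps $f_i=f^1_i$.

**The messages.** Consider a $j$-window, and write $\sigma=\sigma_j$ and $\ell=\ell_j$. If $\sigma<0$, then $h^j$ and $f^j$ vanish for any sample table, and nothing is sent. Otherwise the following two phases are run on $G(\sigma)$, ignoring younger links.

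*Phase 1, from instant $\sigma$ to $\sigma+\ell$.* The leader floods the values of $\Delta_j$ at the two ends of the window, or the value $\delta x_K$ if $j=K$. These involve $x$ only up to instant $\sigma$. From the arrival time, every agent within $\ell$ hops learns its distance to the leader. For $j=K$ this determines $f^K$, because $\ell_K\ge N$.

*Phase 2, from instant $\sigma+\ell$ to $\sigma+3\ell$, for $j<K$.* Trial $\nu\in\{0,\dots,\ell-1\}$ starts at instant $\sigma+\ell+\nu$ and lasts $\ell-1$ rounds. Each follower draws a fresh priority uniformly from $(0,1)$, and the leader has priority $1$. Agent $i$ starts with a record consisting of its priority and $h^j_i$. It keeps the highest-priority record it has seen, and broadcasts that record once, when it is new. The owner of the record held after $r_{a,\nu}$ rounds is $\kappa(i,a,\nu)$. If more than $b$ records of one window are due in one round, the agent drops the excess.

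Even with drops, Phase 2 yields a sample table. Without drops, $\kappa(i,a,\nu)$ is the vertex of highest priority in $B_{G(\sigma)}(i,r_{a,\nu})$.

All data arrive in time. The plan $f^{j+1}$ is ready $\ell_{j+1}$ rounds before its window begins, whereas $h^j$ is needed only $3\ell_j$ rounds before its own window. The distances that define $\chi^j$ come from earlier floods of level $j+1$, or, for $G(0)$, from the floods started at instant $0$. By (3), Phase 1 reaches every agent whose $\chi^j_i$ is nonzero on the window.

**Theorem 3.2.** *Let $n+1\le N$. Under the above protocol, $|f_i(k)|\le10$ and each agent broadcasts $O(\ln^2N)$ numbers per round. With probability at least $1-N^{-10}$, the following hold.*

*(i) The drift is at most $W$.*

*(ii) If follower $i$ is at finite distance $d_i$ from the leader in $\bigcup_kG(k)$, then for all large $k$,*
$$f_i(k)=\delta x_1(k)-\sum_{j<K}\min\{1,d_i/\ell_j\}\,\delta\Delta_j(k). \tag{6}$$

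The proof needs two lemmas.

**Lemma 3.3.** *For $j<K$ we have $z^j_0=\Delta_j$, and $z^j(k)$ is $6b$-Lipschitz on $H_j(k)$. The function $\delta z^j(k)$ is bounded by $8$ and is $(14/\ell_j)$-Lipschitz on $H_j(k)$. It vanishes at every $i$ with $d_{G_{j+1}(k)}(i,0)\ge\ell_j$.*

*Proof:* The first claim holds because $\chi^j_0=1$. Let $\varphi^-$ and $\varphi^+$ be the values of $\chi^j$ at the ends of the $(j+1)$-window containing $k$. They are computed in $H_j(k)$ and $G_{j+1}(k)$, respectively. By (3), both are $(1/\ell_j)$-Lipschitz on $H_j(k)$, and both vanish at the stated vertices. They take values in $[0,1]$. Their convex combinations share these properties.

Let $k_0<k_1$ be the ends of the $j$-window containing $k$. Then $z^j(k)$ is a convex combination of $\chi^j(k_0)\Delta_j(k_0)$ and $\chi^j(k_1)\Delta_j(k_1)$, and
$$\delta z^j(k)=\chi^j(k_1)\,\delta\Delta_j(k)+\Delta_j(k_0)\,\frac{\varphi^+-\varphi^-}{\ell_{j+1}}.$$
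The claims now follow from (4). ∎

For a nonempty vertex set $A$, put
$$\Phi(A)=\ln|A|+\mathbf 1[0\in A]\in[0,\beta].$$
For a $j$-window with $j<K$, define $\pi_a(i)$ with $H=H_j$, and put
$$\bar\pi_a(i)=\frac1{\ell_j}\sum_\nu\Big[\Phi\big(B_{G_j}(i,r_{a,\nu})\big)-\Phi\big(B_{H_j}(i,r_{a,\nu})\big)\Big]. \tag{7}$$
Call the window *active* if $H_j\ne G_j$. Call an active window *good* if

- no record is dropped;
- $X(i,i')\le b/256$ on every edge of $G_j$;
- $\pi_a(i)\le\bar\pi_a(i)+1/24$ for all $i$ and $a$.

**Lemma 3.4.** *With probability at least $1-N^{-10}$, all active windows are good.*

*Proof:* Assume $K\ge2$, since otherwise there is nothing to prove. Fix an active window and condition on the history before its priorities are drawn. This fixes $G_j$ and $H_j$. Write $\ell=\ell_j<N$.

We analyze the trials without dropping. If that execution respects the limit of $b$ records, it is the actual execution. In one trial, for nonempty sets $A\subseteq B$,
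$$\Pr[\text{the highest-priority vertex of }B\text{ is not in }A]\le\Phi(B)-\Phi(A). \tag{8}$$
Indeed, the probability is $0$ if $0\in A$, and is $1$ if $0\in B\setminus A$. Otherwise it is $1-|A|/|B|\le\ln(|B|/|A|)$.

Fix $i$ and write $\Phi_r=\Phi(B_{G_j}(i,r))$. In a given round, different trials have run for different numbers $r$ of rounds. By (8), a trial with $r\ge1$ causes a broadcast by $i$ with probability at most $\Phi_r-\Phi_{r-1}$. The number of records due is therefore a sum of independent indicators with mean at most $1+\beta$. By Lemma 2.2, it exceeds $b$ with probability at most $2^{-b}\le N^{-22}$.

Let $i'$ be adjacent to $i$. The balls of radius $r\ge1$ about $i$ and $i'$ both contain $B_{G_j}(i,r-1)$, and both lie in $B_{G_j}(i,r+1)$. By (8), their highest-priority vertices differ with probability at most $\Phi_{r+1}-\Phi_{r-1}$. Each integer $r\in[2^{a-1},2^a)$ equals $r_{a,\nu}$ for a fraction $2^{1-a}$ of the trials. Hence
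$$\mathbb EX(i,i')\le1+2\sum_{r=1}^{\ell-1}(\Phi_{r+1}-\Phi_{r-1})\le5\beta.$$
The trials contribute independent terms in $[0,1]$ to $X/2$. Since $b/512\ge32\beta$, Lemma 2.2 gives $\Pr[X>b/256]\le2^{-32\beta}\le N^{-22}$.

Next, (8) gives $\mathbb E\pi_a(i)\le\bar\pi_a(i)$. By Lemma 2.2, the third condition fails for given $i,a$ with probability at most $e^{-\ell/288}\le N^{-22}$.

There are at most $4N^2$ events of these three kinds. So the window fails to be good with conditional probability at most $4N^{-20}$.

By (3), an edge created at instant $k_e$ lies in $G_j(k)\setminus H_j(k)$ only if $k_e\le k<k_e+6\ell_{j+1}$. It thus activates at most $6b\le6N$ windows per level. Every execution therefore has at most $3N^4$ active windows. Whether a window is active is decided before its priorities are drawn. The expected number of active windows that are not good is thus at most $12N^{-16}\le N^{-10}$. ∎

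*Proof of Theorem 3.2:* The bound on the steps follows from Lemma 3.1(a). At any time, each level runs at most one flood and two instances of Phase 2. This gives $O(Kb)$ numbers per round. From now on, assume that all active windows are good.

*Step 1: the plans vary slowly.* We show by downward induction on $j$ that
$$f^j_0(k)=\delta x_j(k)\quad\text{and}\quad f^j(k)\text{ is }(b/\ell_j)\text{-Lipschitz on }G_j(k). \tag{9}$$
This holds for $j=K$, since $f^K$ is constant on components.

Assume (9) for $j+1$. If $\delta z^j_i(k)\ne0$, then $i$ is within $\ell_j$ hops of the leader in $G_{j+1}(k)$. Hence $|f^{j+1}_i(k)|\le1+\ell_jb/\ell_{j+1}=2$. As $|\delta z_i^j|\le8$ and $|f^{j+1}|\le10$ everywhere, the clipping in (5) has no effect. Consequently
$$h^j=f^{j+1}+\delta z^j,\qquad h^j_0=\delta x_j,\qquad h^j(k)\text{ is }(15/\ell_j)\text{-Lipschitz on }H_j(k). \tag{10}$$
In an active window, (9) follows from Lemma 3.1(a) and (b). In any other window, $H_j=G_j$ and all $\pi_a(i)$ vanish. Then $f^j=h^j$ by Lemma 3.1(c), and (9) holds again.

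*Step 2: each agent is rarely corrected.* We claim that for all $i$ and $j<K$,
$$\#\{k:f^j_i(k)\ne h^j_i(k)\}\le288\beta^2\ell_{j+1}. \tag{11}$$
By Lemma 3.1(c), such a round lies in an active window in which $\pi_a(i)>1/12$ for some $a\ge1$. Since the window is good, $\bar\pi_a(i)>1/24$.

For fixed $r$, the sequence $F(k)=\Phi(B_{G(k)}(i,r))$ is nondecreasing with values in $[0,\beta]$. By (3), the corresponding bracket in (7) is at most $F(k)-F(k-6\ell_{j+1})$. These differences sum over $k$ to at most $6\ell_{j+1}\beta$. Hence $\bar\pi_a(i)>1/24$ in at most $144\beta\ell_{j+1}$ rounds. There are $\log_2\ell_j\le2\beta$ values of $a\ge1$, which proves (11).

*Step 3: the drift.* Fix an edge $e=\{i,i'\}$ created at instant $k_e\ge0$, and write $\nabla h=h_i-h_{i'}$. Put
$$E_j=\sup\Big\{\Big|\sum_{u=k}^{k'-1}\nabla f^j(u)\Big|:\ k_e+6\ell_j\le k\le k'\Big\}.$$
For $u\ge k_e+6\ell_j$ we have $e\in G_j(u)$. In particular, $E_K=0$.

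Let $j<K$. By (9), the rounds before $k_e+6\ell_{j+1}$ contribute at most $6\ell_{j+1}\cdot b/\ell_j=6b^2$ to the sum. In later rounds $e\in H_j(u)$, and we write
$$f^j=f^{j+1}+\delta z^j+(f^j-h^j).$$
The first term contributes at most $E_{j+1}$. The second telescopes, and contributes at most $12b$ by Lemma 3.3. By (11), the third is nonzero at $i$ or $i'$ in at most $576\beta^2\ell_{j+1}$ rounds. In each such round it contributes at most $(b+15)/\ell_j$, by (9) and (10). Therefore
$$E_j\le E_{j+1}+6b^2+12b+576\beta^2b(b+15)\le E_{j+1}+600\beta^2b^2.$$
The first $6b$ rounds after $k_e$ add at most $120b$. If $e$ contains the leader, replacing $x_1$ by $y_0=x$ adds at most $10b$. So the drift is at most $600(K-1)\beta^2b^2+130b\le W$.

*Step 4: the final regime.* The graph changes only finitely often. For large $k$ no window is active, so $f^j=h^j$. Moreover, $\chi^j_i$ then has the constant value $(1-d_i/\ell_j)_+$. Thus
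$$f_i=\delta x_K+\sum_{j<K}\chi^j_i\,\delta\Delta_j.$$
Since $x_1=x_K+\sum_{j<K}\Delta_j$, this is (6). ∎

**Remark 3.5.** The proof limits two sources of accumulated error. Changes in the route to the leader enter through $\delta z^j$, which telescopes however often the route changes. Corrections by $S$ leave a permanent offset, but they are charged to the growth of a ball around the corrected agent, and a ball can double only $\log_2N$ times.

### 3.3 Flocking of the Lagrange network

We return to the model of Section 2. Let $V$ be a number known to all agents, with
$$0<V\le\frac{\eta}{4\sqrt p\,\tau W}. \tag{12}$$
This allows $V=c\eta/(\tau\ln^5N)$, with $c>0$ depending only on $p$.

Run the protocol of Section 3.2 on each coordinate of
$$x(k)=\frac{q_0(k\tau)-q_0(0)}{V\tau},$$
using the same priorities for all coordinates. Then $f_i$ and $y_i$ are vectors, and the exceptional event of Lemma 3.4 is common to all coordinates.

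Follower $i$ forms a reference $\xi_i$ with $\xi_i(0)=q_i(0)$. Its velocity is continuous and affine on each round, with $\dot\xi_i(0)=0$ and $\dot\xi_i((k+1)\tau)=Vf_i(k)$. Fix $\gamma>0$ and put
$$\bar s=\Big(\frac{\bar m\bar v^2+\bar\theta^2/\gamma}{\underline m}\Big)^{1/2},\qquad\lambda=\frac{16\bar s}{\eta}.$$
With $e_i=q_i-\xi_i$, $v_i=\dot\xi_i-\lambda e_i$ and $s_i=\dot q_i-v_i$, the control law is
$$u_i=-\gamma s_i+Y_i(q_i,\dot q_i,\dot v_i,v_i)\hat\theta_i,\qquad\dot{\hat\theta}_i=-\gamma Y_i^Ts_i,\qquad\hat\theta_i(0)=0. \tag{13}$$

**Theorem 3.6.** *Suppose that (P1)–(P3), Assumption 2.1 and (12) hold, and that $n+1\le N$. Let the leader follow any $C^1$ path with $\|\dot q_0\|\le V$, possibly reacting to the past behavior of the flock. Then $\|u_i(t)\|$ is bounded by a constant that depends only on $\underline m,\bar m,\bar\theta,\bar y,\bar v,\gamma,\eta,\tau$. With probability at least $1-N^{-10}$, the following hold.*

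*(i) The relative position of each linked pair stays forever within $3\eta/4$ of its value when the link was created. In particular, linked agents remain at distance less than $R$.*

*(ii) Any two agents are at distance greater than $r_0-\eta$ at all times.*

*(iii) If $G(0)$ is connected, $q_0$ is $C^2$ and $\bar a=\limsup_{t\to\infty}\|\ddot q_0\|$, then*
$$\limsup_{t\to\infty}\|\dot q_i-\dot q_0\|\le7Kb\,\tau\,\bar a\,d_{G(0)}(i,0).$$
*In particular, the velocities match asymptotically if $\ddot q_0\to0$.*

*Proof:* Since every coordinate of $f_i$ is bounded by $10$, (12) gives
$$\|\dot\xi_i\|\le10\sqrt pV\le\eta/\tau,\qquad\|\ddot\xi_i\|\le20\sqrt pV/\tau\le\eta/\tau^2.$$
Put $\tilde\theta_i=\theta_i-\hat\theta_i$. Equations (1) and (13) give $M_i\dot s_i+C_is_i=-\gamma s_i-Y_i\tilde\theta_i$. By (P2),
$$\frac d{dt}\Big(\frac12s_i^TM_is_i+\frac1{2\gamma}\|\tilde\theta_i\|^2\Big)=-\gamma\|s_i\|^2.$$
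Hence $\|s_i\|\le\bar s$, $\|\tilde\theta_i\|^2\le\gamma\underline m\bar s^2$, and $s_i$ is square integrable. From $\dot e_i=-\lambda e_i+s_i$ and $e_i(0)=0$, we get $\|e_i\|\le\eta/16$ and $\|\dot e_i\|\le2\bar s$.

It follows that $\dot q_i$, $v_i$, $\dot v_i$ and $\hat\theta_i$ are bounded in terms of the listed constants, and that solutions exist for all time. By (P3), $u_i$ and $\dot s_i$ are bounded in the same way. Barbalat's lemma gives $s_i\to0$, and hence $e_i\to0$ and $\dot e_i\to0$.

With $f_i(-1)=0$, integration gives $\xi_i(k\tau)=q_i(0)+V\tau\big(y_i(k)-f_i(k-1)/2\big)$. So for $t$ in round $k$,
$$\|q_i(t)-q_i(0)-V\tau y_i(k)\|\le\frac\eta{16}+15\sqrt p\,V\tau\le\frac\eta8. \tag{14}$$
This also holds for the leader. In particular, no agent moves by more than $\eta/4$ within one round. None of these estimates depends on the random draws.

Consider first the auxiliary system in which linked agents can always exchange messages. Theorem 3.2 applies to it. On the event of that theorem, (14) shows that the relative position of a linked pair changes by at most
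$$4\cdot\frac\eta8+\sqrt p\,V\tau W\le\frac{3\eta}4.$$
The pair was linked at distance at most $R-\eta$, so it always stays in range. On this event the real system therefore coincides, round by round, with the auxiliary one. This proves (i).

A pair that is unlinked at instant $k$ has distance greater than $R-\eta\ge r_0+\eta$ at that instant. Its distance then exceeds $r_0$ throughout round $k$. Together with Assumption 2.1, this shows that each pair has distance at least $r_0$ up to and including the creation of its link. Now (i) gives (ii).

For (iii), note that for large $k$ the vector $V\delta x_j(k)$ is the mean of $\dot q_0$ over a subinterval of $[(k-6\ell_j)\tau,k\tau]$. Hence
$$\limsup_k\|V\delta x_1(k)-\dot q_0(k\tau)\|\le6b\tau\bar a,\qquad\limsup_kV\|\delta\Delta_j(k)\|\le6\ell_{j+1}\tau\bar a.$$
By (6), $\limsup_k\|Vf_i(k)-\dot q_0(k\tau)\|\le6Kb\,d_i\tau\bar a$. The interpolation that defines $\dot\xi_i$ adds at most $2\tau\bar a$. Since $\dot e_i\to0$ and $1\le d_i\le d_{G(0)}(i,0)$, claim (iii) follows. ∎

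**Corollary 3.7.** *Let $T\ge1$ be an integer. In Theorem 3.6, replace the hypothesis $n+1\le N$ by $N\ge(1+24RT/r_0)^p$. Then for any number of agents the input bound holds, and (i) and (ii) hold on $[0,T\tau]$ with probability at least $1-N^{-10}$.*

*Proof:* The message rules define the protocol for every $n$, and the input bound and (14) always hold. The state of an agent at an instant depends only on the previous states of agents that came within distance $R$ of it during the preceding round. Each agent moves by at most $\eta/4$ per round. By induction, an agent's trajectory on $[0,T\tau]$ is unchanged if we delete agents that start farther than $D=4RT$ from it.

An agent that starts farther than $D$ from the leader therefore has a zero plan, and stays within $\eta/16$ of its initial position. Claims (i) and (ii) hold for pairs of such agents.

Any other pair that comes within distance $R$ starts within $2D$ of the leader. It moves exactly as it would in the subflock of agents that start within $3D$ of the leader. By packing, this subflock has at most $(1+6D/r_0)^p\le N$ members. Apply Theorem 3.6 to it, noting that (i) and (ii) do not require connectivity. ∎

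**Remark 3.8.** The agents need not know $n$. They can take the largest $N$ allowed by (12), so one protocol serves all flocks up to a size exponential in $(\eta/(V\tau))^{1/5}$. Conversely, a follower receives no news within a round, while the leader may travel a distance $V\tau$ in either of two opposite directions. So no protocol can guarantee a link when $V>R/\tau$.

**Remark 3.9.** Real numbers are not used to pack information. Priorities are only compared. If the values $x(k)$ have $B$ fractional binary digits, then all planned values are dyadic numbers with $B+O(\ln^3N)$ digits, because each level divides by a power of two with exponent $O(\ln^2N)$.

### 3.4 A lower bound for growing graphs

**Theorem 3.10.** *Let $n=2^m+1$ with $m\ge3$. Consider any protocol for the problem of Section 3.2, with no limit on step size or message length. If on every input it has drift at most $W'$ with probability at least $1-n^{-2}$, then $W'\ge(m-2)/2$.*

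*Proof:* Initially the followers form a path with $2^m$ edges, and both ends are linked to the leader. The construction below has $m-2$ stages, each of which chooses one sign and one half of a path. It thus selects one of at most $4^{m-2}<n^2$ fixed inputs. By the union bound, we may fix the protocol's randomness so that the drift is at most $W'$ on all of them.

At the start of stage $j\ge0$ we have a subpath with $L_j=2^{m-j}$ edges. Its ends $a,c$ are linked to the leader, its interior vertices are not, and $y_c-y_a\ge\mu_jL_j$. Initially $\mu_0=0$. Let $o$ be its midpoint.

For $L_j/2$ rounds, let the leader take either only steps $+1$ or only steps $-1$. The vertex $o$ is $L_j/2+1$ hops from the leader, so its final position is the same in both cases. The mean $(y_a+y_c)/2$ moves by $\pm L_j/2$, up to an error $W'$. For one of the two signs, the stage therefore ends with
$$\Big|y_o-\frac{y_a+y_c}2\Big|\ge\frac{L_j}2-W',\qquad y_c-y_a\ge\mu_jL_j-2W'.$$
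It follows that
$$\max\{y_o-y_a,\;y_c-y_o\}\ge(\mu_j+1)L_{j+1}-2W'.$$
Link $o$ to the leader and continue in the half that attains the maximum. We may take $\mu_{j+1}=\mu_j+1-2W'/L_{j+1}$.

Since $L_{m-2}=4$, summation gives $\mu_{m-2}\ge m-2-W'$. All path edges are present at instant $0$, so $\mu_{m-2}\le W'$. ∎

**Remark 3.11.** The edges in this proof are not generated by proximity. Theorem 3.10 shows that the drift in Theorem 3.2 cannot be bounded independently of $N$. It does not show that the logarithms in Theorem 3.6 are necessary.

## 4 An Example

We compare the scaling laws on a hairpin in the plane. Let $\eta\le R/4$. Place the agents at spacing $R-\eta$ in two parallel columns that are $2(R-\eta)$ apart, and join the columns at the bottom by one agent. Put the leader at one tip and follower $n$ at the other. Then $G(0)$ is a path with $n$ edges, although its ends are less than $2R$ apart.

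The grounded Laplacian of this path has smallest eigenvalue of order $n^{-2}$. The sufficient fixed gain of [1] is thus of order $n^{3/2}\sup\|\ddot q_0\|$, even without latency.

Now take any protocol with latency that uses only the initial links and keeps a resting flock at rest until the leader moves. Follower $n$ remains at rest for the first $n$ rounds. If $Vn\tau\ge2R$, the leader can reach it in that time. Such a protocol therefore needs $V<2R/(n\tau)$, however well it regulates the spacing along the chain.

Theorem 3.6 allows a speed of order $\eta/(\tau\ln^5n)$ on the hairpin, and on every other shape with the same margins. Because $b$ is large, this advantage appears only for very large $n$.

## 5 Conclusions

With synchronized one-hop messages and initial margins, latency costs a flock at most a polylogarithmic factor in leader speed. With high probability, all links and a uniform clearance are kept for every shape, using feedback gains and thrust that do not depend on the size of the flock. For safety over a fixed horizon, the size does not matter at all. For general growing graphs, the optimal drift lies between orders $\ln N$ and $\ln^5N$. It remains open whether proximity graphs admit a size-independent speed for all time, and whether comparable bounds can be reached with practical constants or without messages.
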